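# The Minimal Long-Run Actuator Speed for the Kuramoto–Sivashinsky Equation on the Half-Line, and Adaptive Control Under Intermittent Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear Kuramoto–Sivashinsky (KS) equation on the half-line, with a constant destabilizing coefficient $\lambda>0$, no perturbation, and a compactly supported initial state of arbitrary size. Control acts at and behind a moving point $Y(t)$. We determine the smallest long-run speed $\limsup Y(t)/t$ that allows the energy to decay at a given rate $\sigma$. It is the same explicit number $c_\sigma$ for every nonzero initial state, and it equals $c_0\approx1.622\,\lambda^{3/2}$ if only convergence is required. Below $c_0$, the energy exceeds a fixed multiple of $\lambda^{5/2}$ at arbitrarily large times, whatever the controller and even under full sensing. Conversely, a junction that only enforces $u=u_x=0$ attains $c_\sigma$. For $\sigma>0$, it does so under an adaptive rule that does not know $\lambda$ and receives one bit at each sensing instant, provided the sensing gaps are bounded above and below. This rule guarantees $Y(t)\le c_\sigma t+O(1)$. For large data, the least *peak* speed is determined only up to an absolute factor.

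## 1. Introduction

A disturbance in an unstable extended medium spreads while it grows. When the medium is much larger than the range of the actuators, one option is to move them. One then needs to know how fast they must travel, and how much faster if the model is uncertain and measurements are rare. We answer both questions for the KS equation
$$u_t+uu_x+\lambda u_{xx}+u_{xxxx}=0. \tag{1}$$

Boundary stabilization of (1) is global for small $\lambda$ in [1], and local for large $\lambda$ in [2,3]. To remove both restrictions, Maghenem, Prieur and Witrant [4] introduced a junction $x=Y$ at which $u=u_x=0$, with intermittent measurements on either side. Belhadjoudja, Maghenem, Witrant and Prieur [5] developed adaptive laws for this architecture, with an unknown space-dependent coefficient and a perturbation. They list an uncertain junction location and scanning devices among their open directions. These works concern bounded domains, as do the mobile-actuator designs in [6,7].

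We start from [5] and let the junction move. On a bounded interval, one complete sweep at any speed leaves the zero state behind it, after a time that depends on the length of the interval. Rescaling $\lambda$ to one turns $(0,1)$ into an interval of length $\sqrt\lambda$. To see what survives at large $\lambda$, we therefore work on the half-line. Unlike [5], we take $\lambda$ constant and allow no perturbation.

For $\sigma\ge0$, let
$$S(k):=\frac{\lambda^2}{4}+2\lambda k^2+8k^4,\qquad c_\sigma:=\min_{k>0}\frac{S(k)+\sigma/2}{k}. \tag{2}$$
The minimizer $k_\sigma$ satisfies
$$k_\sigma^2=\frac{\sqrt{7\lambda^2+12\sigma}-\lambda}{24},\qquad c_\sigma=4\lambda k_\sigma+32k_\sigma^3 .$$
We prove that, for **every** nonzero compactly supported $L^2$ state, $c_\sigma$ is the least long-run actuator speed for which the energy can be made to tend to zero and be $O(e^{-\sigma t})$. The lower bound holds for all inputs, including those tailored to the initial state. For $\sigma>0$, the upper bound is achieved without knowing $\lambda$ and with intermittent one-bit measurements. Thus neither adaptation nor intermittency costs anything in long-run speed.

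The number $c_0$ is the classical spreading speed of the linearized equation [8,9]. Analogous thresholds for moving habitats follow from the comparison principle for second-order equations [10], but (1) has no such principle. Without one, there are upper bounds on spreading for Swift–Hohenberg-type equations [11] and selection results near stable fronts [12]. For (1) on the line, polylogarithmic amplitude bounds were recently obtained in [13]. Our lower bound may be compared with the lack of null controllability of the heat equation on the half-line [14]. Here the equation is nonlinear, the boundary moves, and the horizon is infinite.

Section 2 formulates the problem, and Section 3 gives the Lyapunov inequalities. The controllers are in Section 4 and the lower bound is in Section 5. The lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the spatial $L^2$ norm, $|\cdot|_\infty$ for the supremum norm, and $\mathbf 1_A$ for an indicator function. The constant $C$ may change from line to line. An *absolute* constant depends on nothing. The change of variables $u=\lambda^{3/2}\tilde u(\sqrt\lambda x,\lambda^2t)$ reduces (1) to $\lambda=1$. Speeds, rates and energies then scale as $\lambda^{3/2}$, $\lambda^2$ and $\lambda^{5/2}$.

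## 2. Control location and intermittent sensing

### 2.1 Control location

Let $Y:[0,\infty)\to[0,\infty)$ be continuous, with $Y(0)=0$, and set
$$\Omega:=\{(x,t):t>0,\ x>Y(t)\},\qquad \operatorname{sp}(Y):=\limsup_{t\to\infty}\frac{Y(t)}t .$$
A *controlled solution* is a distributional solution of (1) in $\Omega$ whose extension by zero belongs to $C([0,\infty);L^2(\mathbb R))$. No boundary condition is imposed. Hence the definition covers arbitrary boundary inputs at $Y(t)$ and any number of actuators behind it.

**Assumption 1.** The initial state $u_0\in L^2(0,\infty)$ vanishes for all large $x$.

Our controllers use only the junction condition of [4,5],
$$u(Y(t),t)=u_x(Y(t),t)=0, \tag{3}$$
with $Y$ nondecreasing and piecewise affine. The interval $(0,Y(t))$ starts empty and is clamped at both ends, so the state there is zero.

On each affine piece, (1) and (3) form a semilinear parabolic problem in the variable $x-Y(t)$. For $k\ge0$, the function $e^{k(x-Y)}u$ solves a problem with the same principal part and boundary conditions. Standard theory [15] and the a priori bounds of Lemma 1 below give a unique global solution. For every $k\geq0$, the weighted solution is continuous in $L^2$. In the interior of each piece, it belongs to $C^1(L^2)\cap C(H^4)$.

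### 2.2 Intermittent sensing

The state ahead of the junction is accessible only at instants $0=t_1<t_2<\cdots$. At each instant, the sensor transmits the result of one threshold test.

**Assumption 2.** There exist $\underline T,\overline T>0$, unknown to the controller, such that $\underline T\le t_{i+1}-t_i\le\overline T$ for all $i$.

## 3. General approach

We use the Lyapunov function candidates
$$V_k(t):=\frac12\int_{Y(t)}^\infty e^{2k(x-Y(t))}u(x,t)^2dx\quad(k\ge0),\qquad V:=V_0 .$$
They increase with $k$. The symbol $\Lambda(\nu):=-\lambda\nu^2-\nu^4$ satisfies
$$\operatorname{Re}\Lambda(\pm k+i\xi)=S(k)-(\xi^2-a_k^2)^2,\qquad a_k:=\sqrt{3k^2+\lambda/2}. \tag{4}$$

**Lemma 1.** *Under Assumption 1, let $w:=e^{k(x-Y)}u$ and $g:=w_{xx}+a_k^2w$. Along (1) and (3),*
$$\dot V_k=2\big(S(k)-k\dot Y\big)V_k-\|g\|^2+\frac{2k}{3}\int uw^2dx. \tag{5}$$
*In particular, $\dot V\le\lambda^2V/2$, and there is $C_k$, depending only on $(k,\lambda)$, such that*
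$$\dot V_k\le\Big(2S(k)-2k\dot Y+C_k\big(\sqrt V+V\big)\Big)V_k . \tag{6}$$

Inequality (6) is useful only once $V$ is small. The next lemma shows that a junction can overtake any initial state, at a speed that does not depend on that state.

**Lemma 2.** *There is an absolute constant $\bar c>0$ with the following property. For each $R>0$, there is $A=A(\lambda,R)$ such that, if $u_0$ is supported in $[0,R]$ and $V(0)\le R$, then along (1) and (3),*
$$d(t):=Y(t)-\bar c\lambda^{3/2}t-A\ge0\quad\Longrightarrow\quad V_{\sqrt\lambda}(t)\le\lambda^{5/2}e^{-2\sqrt\lambda\,d(t)}.$$

The proof weights the energy by a negative power of a shifted primitive of $u$. With this weight, convection becomes dissipative. The underlying Burgers identity was used by Giacomelli and Otto [16], and weights of this form appear in Laugesen's work on thin films [17].

## 4. Results under intermittent sensing

### 4.1 Unknown coefficient

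As in [5], a gain is raised until the desired decay is observed. In addition, the junction stops whenever the test is passed.

**Algorithm 1.** Given $\sigma,\Delta>0$, let $\kappa:=(\sigma/56)^{1/4}$ and initialize $\hat c:=\Delta$. The test at $t_i$ is *passed* if $V_\kappa(t_i)\le e^{-\sigma t_i}$.

- **R1)** If the test is passed, set $\dot Y:=0$ on $[t_i,t_{i+1})$.
- **R2)** If it fails, and it also failed at $t_{i-1}$, increase $\hat c$ by $\Delta$.
- **R3)** After any failure, set $\dot Y:=\hat c$ on $[t_i,t_{i+1})$.

**Theorem 1.** *Let $\lambda>0$, and let Assumptions 1 and 2 hold. Then (1) and (3), in closed loop with Algorithm 1, has a unique global solution, with the following properties.*

- *There is $M>0$, depending on the solution, such that for all $t\ge0$,*
$$V(t)\le Me^{-\sigma t},\qquad Y(t)\le c_\sigma t+M .$$
- *The gain $\hat c$ changes finitely many times, so $\dot Y$ is bounded.*
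- *The origin is stable in the weighted norm: $\sup_tV_\kappa(t)\to0$ as $V_\kappa(0)\to0$.*

*Proof.* The solution is constructed on successive intervals $[t_i,t_{i+1}]$. Choose $\epsilon>0$ with $C_\kappa(\sqrt\epsilon+\epsilon)\le1$. Put $U:=e^{\sigma t}V_\kappa$ and $\alpha:=2S(\kappa)+\sigma+1$. By (6),
$$V\le\epsilon\quad\Longrightarrow\quad\dot U\le(\alpha-2\kappa\dot Y)U. \tag{7}$$

*Step 1: The gain is bounded.* Suppose that $\hat c\to\infty$. If all late tests fail, then $\dot Y\to\infty$. Lemma 2 gives $V\to0$, and (7) gives $U\to0$, which contradicts the failures. Hence tests are passed at arbitrarily late times.

Let the test be passed at $t_i$, with $i$ large. Then $V\le e^{\lambda^2\overline T-\sigma t_i}\le\epsilon$ on $[t_i,t_{i+2}]$. If the test fails at $t_{i+1}$, then (7) gives
$$U(t_{i+2})\le e^{2\alpha\overline T-2\kappa\hat c\,\underline T}\le1 .$$
By induction, two consecutive failures never occur again. This contradicts $\hat c\to\infty$.

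*Step 2: Decay and speed.* By Step 1 and R2), every late interval $[t-2\overline T,t]$ contains a passed test. Since $\dot V\le\lambda^2V/2$, we obtain $V\le Me^{-\sigma t}$. In particular, $\sqrt V+V$ is integrable.

The definition of $k_\sigma$ gives
$$\sigma/2=24k_\sigma^4+2\lambda k_\sigma^2-\lambda^2/4\le28k_\sigma^4 .$$
Thus $\kappa\le k_\sigma$ for every $\lambda$. Integrating (6) with $k=k_\sigma$ and using (2), we find
$$U(t)\le e^{\sigma t}V_{k_\sigma}(t)\le Ce^{-2k_\sigma(Y(t)-c_\sigma t)}.$$
A test can therefore fail only if $Y(t_i)-c_\sigma t_i$ is below a fixed constant. The junction moves only after a failure, and then by at most $\overline T\sup\hat c$. This proves the bound on $Y$.

*Step 3: Stability.* If $V_\kappa(0)\le1$, the first test is passed. The $n$-th failure in a row produces a speed of at least $(n-1)\Delta$. Hence, as long as $V\le\epsilon$, (7) gives
$$U\le\Gamma:=\exp\Big(\alpha\overline T\Big(2+\frac{\alpha}{2\kappa\Delta}\Big)\Big)$$
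and
$$V\le V_\kappa\le e^{-\sigma t}\min\{\Gamma,e^{\alpha t}V_\kappa(0)\}\le\Gamma\,V_\kappa(0)^{\sigma/\alpha}.$$
For small $V_\kappa(0)$, the last bound is below $\epsilon$, so it holds for all time. ∎

### 4.2 Known coefficient

If $\lambda$ and a bound on the data are known, no measurement is needed, and the endpoint $\sigma=0$ is attained too.

**Theorem 2.** *Let $\lambda,R>0$ and $\sigma\ge0$. There is $T=T(\lambda,R)$ such that (1) and (3), with*
$$\dot Y=(\bar c+1)\lambda^{3/2}\ \text{ on }[0,T),\qquad \dot Y=c_\sigma\ \text{ on }[T,\infty),$$
*satisfies the following.*

- *For every $u_0$ supported in $[0,R]$ with $V(0)\le R$, we have $V(t)\to0$ and $V(t)=O(e^{-\sigma t})$.*
- *If also $V_{k_0}(0)\le\lambda^{5/2}/8$, the same holds with $T=0$.*

*Proof.* Take $\lambda=1$ and $k:=k_0\in(1/4,1)$. By Lemma 2, we can choose $T$ so that $V_k(T)\le1/8$. Use the coordinate $z=x-Y$. By (3),
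$$w(z)=\frac1{a_k}\int_0^z\sin\big(a_k(z-y)\big)g(y)\,dy,\qquad\text{so}\qquad w(z)^2\le2z\|g\|^2 .$$
Consequently, $V\le\|g\|^2/(4k^2)$ and
$$\frac{2k}3\int|u|w^2\le\frac{4k}3\|g\|^2\,\|ze^{-kz}\|\,\|w\|=\frac{2}{3\sqrt k}\|w\|\,\|g\|^2 .$$
By (5), the bound $\|w\|\le1/2$ persists for $t\ge T$, and
$$\dot V_k\le-2k(c_\sigma-c_0)V_k-\tfrac13\|g\|^2 .$$
Thus $V$ is integrable. Together with $\dot V\le V/2$, this gives $V\to0$.

If $\sigma>0$, then $V\le V_k$ decays exponentially. Inequality (6) with the weight $k_\sigma$ then gives $V\le V_{k_\sigma}=O(e^{-\sigma t})$. ∎

## 5. Result under full sensing

No additional information or actuation can lower these long-run speeds.

**Theorem 3.** *There is an absolute constant $\varepsilon_*>0$ such that every controlled solution with $u_0\ne0$ satisfying Assumption 1 has the following properties.*

- *If $\operatorname{sp}(Y)<c_0$, then $\limsup_{t\to\infty}V(t)\ge\varepsilon_*\lambda^{5/2}$.*
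- *If $V(t)=O(e^{-\sigma t})$ for some $\sigma>0$, then $\operatorname{sp}(Y)\ge c_\sigma$.*

The difficulty is that the inputs or the nonlinearity might cancel the unstable modes. We use two lemmas to exclude this. Let $\omega_k(z):=\max\{e^{kz},e^{2kz}\}$.

**Lemma 3.** *Given $k,B>0$, there exist $C,\delta>0$ with the following property. Let $|\mu|,|v|\le B$, and let $q\in C(\mathbb R^2)$ solve*
$$q_s+q_{zzzz}+\mu q_{zz}-vq_z=\sum_{j=0}^3\partial_z^jF_j ,$$
*with $\omega_kq$ and $\omega_kF_j$ bounded. Then, for every $L\ge1$,*
$$|q(0,0)|\le C\max_j\sup_{z,s}\ e^{-\delta\min\{s^2/L,\,L\}}\,\omega_k(z)\,|F_j(z,s)| .$$

**Lemma 4.** *Let $q\in C(\mathbb R^2)$ be bounded and satisfy*
$$q_t+q_{xxxx}+q_{xx}=\sum_{j=0}^3\partial_x^jF_j,\qquad|F_j|\le K\big(q^2+\mathbf 1_{\{x\le X(t)\}}\big).$$
*Assume one of the following.*

*(a) $X$ is affine, and $e^{k(x-X(t))}q$ is bounded for each $k>0$.*

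*(b) $X$ is a convex quadratic polynomial, and $q$ and the $F_j$ have compact support.*

*Then $q=0$ on $\{x>X(t)\}$.*

*Proof of Theorem 3.* Take $\lambda=1$, and treat the first statement as the case $\sigma=0$. Suppose that $\operatorname{sp}(Y)<c<c_\sigma$ and $V=O(e^{-\sigma t})$. If $\sigma=0$, suppose also that $\limsup V<\varepsilon_*$. We show that $u_0=0$. By (2),
$$\ell(k):=ck-\sigma/2<S(k)\qquad\text{for all }k\ge0. \tag{8}$$
Steps 1 and 2 introduce the growth rates of weighted norms. Steps 3 and 4 show that these rates equal $\ell$. Step 5 concludes by unique continuation.

*Step 1: Localization.* For a spatial cutoff $\varphi$, we have
$$(\partial_t+\partial_x^4)(\varphi u)=\sum_{j\le3}\partial_x^j(\varphi_ju)+\sum_{j\le1}\partial_x^j(\tilde\varphi_ju^2),$$
with smooth compactly supported $\varphi_j,\tilde\varphi_j$. The $j$-th derivative of the kernel of $e^{-t\partial_x^4}$ has $L^2$ norm $Ct^{-(2j+1)/8}$ and supremum norm $Ct^{-(j+1)/4}$. Use the first bound for the linear terms and the second for the quadratic ones. Duhamel's formula shows that $u$ is continuous in $\Omega$, and that
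$$|u(x,t)|\le C\sup_{[t-1,t]}\big(\sqrt V+V\big)$$
whenever $[x-1,x+1]\times[t-1,t]\subset\Omega$, with $C$ absolute. For $t\le1$ and large $x$, it gives $|u|=O(t^{1/8})$, because there $\varphi u_0=0$.

After translating $x$, these bounds hold throughout $\{x\ge ct\}$. Let $\zeta$ be smooth, with values in $[0,1]$, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Put $p:=\zeta(x-ct)u$, extended by zero to $\mathbb R^2$. Then $p$ is continuous, $|p|\le Ce^{-\sigma t/2}$, and
$$p_t+p_{xxxx}+p_{xx}=\sum_{j=0}^3\partial_x^jF_j,\qquad|F_j|\le p^2+Ce^{-\sigma t/2}\mathbf 1_\Sigma, \tag{9}$$
where $\Sigma:=\{t\ge0,\ ct\le x\le ct+1\}$. If $\sigma=0$, then $|p|\le\varepsilon$ at late times. Here $\varepsilon\le1$ can be made as small as we wish by the choice of $\varepsilon_*$.

*Step 2: Weighted growth rates.* For $k\ge0$, define
$$G(k):=\inf\{\gamma\ge\ell(k):\ e^{kx-\gamma t}p\text{ is bounded}\}.$$
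Let $y(t):=\sup_xe^{k\min\{x,n\}}|p(x,t)|$. For $t\le1$, the $j$-th derivative of the linear kernel has norm at most $C_kt^{-j/4}$ in $L^1(e^{k|x|}dx)$. So, for $0\le t-s\le1$,
$$y(t)\le C_ky(s)+C_k\int_s^t(t-r)^{-3/4}\Big(|p(r)|_\infty\,y(r)+Ce^{\ell(k)r}\Big)dr,$$
with constants independent of $n$. Iterating over short steps and letting $n\to\infty$ gives $G(k)<\infty$. If $\sigma=0$, then $c<c_0$ and eventually $|p|\le1$. In that case the same iteration gives $G(1)\le\bar v$, with $\bar v$ absolute.

By interpolation, $G$ is convex. Since $G\ge\ell$ and $G(0)=\ell(0)$, it is continuous on $[0,\infty)$. Set
$$N(k):=\max\{2G(k/2),\ell(k)\}.$$
Apply (9) with a weight slightly larger than $k$, and recall that $F_j=0$ for $x<0$. This gives
$$\|e^{kx}F_j(t)\|_{L^1\cap L^2}\le Ce^{\gamma t}\qquad\text{for every }\gamma>N(k). \tag{10}$$
The same bound holds for $p$ when $\gamma>G(k)$.

*Step 3: Analytic continuation.* Let
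$$k^\dagger:=\sup\{k:\ S>N\text{ on }[0,k]\}\in(0,\infty].$$
For $\nu=k+i\xi$, put $\hat p:=\int e^{\nu x}p\,dx$ and $\hat F:=\sum_j(-\nu)^j\int e^{\nu x}F_j\,dx$. Then
$$\hat p(\nu,t)=\int_0^te^{(t-s)\Lambda(\nu)}\hat F(\nu,s)\,ds. \tag{11}$$
By (10), the function
$$\Phi(\nu):=\int_0^\infty e^{-s\Lambda(\nu)}\hat F(\nu,s)\,ds=\lim_{t\to\infty}e^{-t\Lambda(\nu)}\hat p(\nu,t)$$
is holomorphic on the open set $\mathcal D:=\{0<k<k^\dagger,\ \operatorname{Re}\Lambda(\nu)>N(k)\}$.

By (4), $\mathcal D$ contains the two curves $\xi=\pm a_k$, $0<k<k^\dagger$. Every point of $\mathcal D$ is joined to one of them by a vertical segment in $\mathcal D$. Near these curves and for small $k$, we have $\operatorname{Re}\Lambda>G(k)$, and hence $\Phi=0$. Therefore $\Phi\equiv0$ on $\mathcal D$.

Fix $k\in(0,k^\dagger)$ and $\gamma>\gamma'>N(k)$. On the bounded set $J:=\{\xi:\operatorname{Re}\Lambda(k+i\xi)>\gamma\}$, we obtain
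$$|\hat p(\nu,t)|=\Big|\int_t^\infty e^{(t-s)\Lambda(\nu)}\hat F(\nu,s)\,ds\Big|\le Ce^{\gamma t}.$$
On its complement,
$$\big\|(1+|\nu|)^3e^{r\Lambda(\nu)}\big\|_{L^2(\mathbb R\setminus J)}\le C(1+r^{-7/8})e^{\gamma r}\qquad(r>0).$$
Use (11), the Cauchy–Schwarz inequality, Plancherel's theorem, and (10) with $\gamma'$. They give $\int_{\mathbb R\setminus J}|\hat p|\,d\xi\le Ce^{\gamma t}$. By Fourier inversion,
$$G\le N\quad\text{on }[0,k^\dagger). \tag{12}$$

Suppose $\sigma>0$. Convexity gives $2G(k/2)\le G(k)-\sigma/2$, so (12) forces $G=\ell$ on $[0,k^\dagger)$. Then $N=\ell$ on $[0,2k^\dagger)$, and (8) gives $k^\dagger=\infty$.

Suppose $\sigma=0$. Then (12) reads $G(k)\le2G(k/2)$, while $G(k)/k$ is nondecreasing. Hence $G(k)=vk$ on $[0,k^\dagger)$ for some $v\in[c,\bar v]$, and $N(k)=vk$ on $[0,2k^\dagger)$. Since $S\ge1/4$, we have $k^\dagger\ge1/(4\bar v)$. If $v=c$, then (8) again gives $k^\dagger=\infty$.

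*Step 4: A small solution cannot have $v>c$.* Let $\sigma=0$ and suppose $v>c$. Fix $k:=1/(12\bar v)$, so that $2k<k^\dagger$. Take $C,\delta$ from Lemma 3 with $B=\bar v+1$. These constants are absolute.

Since $G(k)=vk>\ell(k)$, there is a sequence $T\to\infty$ along which
$$\sup_xe^{k(x-vT)}|p(x,T)|\ge e^{-o(T)}.$$
Since also $G(0)=0$ and $G(2k)=2vk$,
$$e^{k(x-vt)}|p(x,t)|\le e^{o(T)-k|x-vt|}\qquad(t\le2T). \tag{13}$$
Let $(x_0,t_0)$ maximize
$$\exp\Big(k(x-vt)-\frac{\delta(t-T)^2}{2T}\Big)|p(x,t)|$$
over $\mathbb R\times[T/2,3T/2]$, and let $m:=|p(x_0,t_0)|\le\varepsilon$. The two bounds above imply
$$t_0=T+o(T),\qquad x_0=vT+o(T),\qquad m\ge e^{-o(T)}.$$
Put $v':=v+\delta(t_0-T)/(kT)=v+o(1)$, $s:=t-t_0$ and $z:=x-x_0-v's$. By maximality,
$$|p|\le\min\big\{\varepsilon,\ m\,e^{-kz+\delta s^2/(2T)}\big\}\qquad(|s|\le T/4).$$
Considering $z\le0$ and $z\ge0$ separately, we deduce
$$e^{-\delta s^2/T}\omega_k(z)\,p^2\le\varepsilon m. \tag{14}$$

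Let $\vartheta$ be a smooth cutoff, supported in $[-1/4,1/4]$ and equal to one on $[-1/8,1/8]$. Apply Lemma 3 to $q=\vartheta(s/T)p$ in the variables $(z,s)$, with speed $v'$ and $L=T$. There are three source terms.

- The quadratic term is bounded by (14).
- On $\Sigma$, we have $z\le-(v-c)T/2$, so its contribution is exponentially small.
- The term $T^{-1}\vartheta'p$ is supported in $|s|\ge T/8$. By (13), it contributes at most $e^{-\delta T/64+o(T)}$.

Thus $m\le C\varepsilon m+e^{-\delta'T}$ for some $\delta'>0$ and all large $T$ in the sequence. Choose $\varepsilon_*$ so that $C\varepsilon\le1/2$. This contradicts $m\ge e^{-o(T)}$.

*Step 5: Unique continuation.* We have shown that $G=\ell$ on $[0,\infty)$ in both cases. Lemma 4(a), with $X=1+(c+1)t$, gives $u=0$ for $x>1+(c+1)t$.

Let $(\bar x,\bar t)\in\Omega$, and choose $\rho>0$ such that $[\bar x-2\rho,\infty)\times[\bar t-2\rho,\bar t+2\rho]\subset\Omega$. Multiply $u$ by a smooth cutoff supported in this set and equal to one for $x\ge\bar x-\rho$, $|t-\bar t|\le\rho$. The product $q$ has compact support.

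Let $X:=\bar x-\rho+\Gamma(t-\bar t)^2$. For large $\Gamma$, all terms produced by the cutoff are supported in $\{x\le X(t)\}$. Lemma 4(b) gives $u(\bar x,\bar t)=0$. Hence $u\equiv0$ in $\Omega$, and $u_0=0$. ∎

## 6. Conclusion

For constant $\lambda$ and nonzero compactly supported data on the half-line, the least long-run speeds are as follows.

| Available information | $V\to0$ | $V=O(e^{-\sigma t})$, $\sigma>0$ |
|---|---|---|
| Full sensing, arbitrary inputs | $c_0$ | $c_\sigma$ |
| Known $\lambda$ and data bound, no sensing | $c_0$ | $c_\sigma$ |
| Unknown $\lambda$, intermittent one-bit sensing | infimum $c_0$, as $\sigma\to0$ | $c_\sigma$ |

For example, with $\lambda=1$, convergence requires speed $1.622\ldots$, and the rate $\sigma=7/2$ requires speed exactly $6$.

Three questions remain. First, for large data, we only place the least peak speed needed for convergence between $c_0$ and $(\bar c+1)\lambda^{3/2}$. Second, the transmitted bit depends on a weighted energy over the whole region ahead of the junction, and we do not know whether a local sensor suffices. Third, space-dependent coefficients and persistent perturbations are not covered.

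## Appendix

### Proof of Lemma 1

Multiply (1) by $e^{2k(x-Y)}u$ and integrate. By (3), the zero extension of $w$ belongs to $H^2(\mathbb R)$. Plancherel's theorem and (4) show that the linear terms give $S(k)\|w\|^2-\|g\|^2$. The motion of the weight gives $-k\dot Y\|w\|^2$, and convection gives $\frac{2k}3\int uw^2$. This proves (5).

Moreover,
$$\int|u|w^2\le\|u\|\,\|w\|\,|w|_\infty\le C\|u\|\,\|w\|\,(\|w\|+\|g\|).$$
Young's inequality yields (6). ∎

### An energy weighted by the primitive

Take $\lambda=1$. For a solution of (1) and (3), let $h(x,t):=-\int_x^\infty u(y,t)\,dy$. In $\Omega$,
$$h_x=u,\qquad h_t=-\tfrac12u^2-u_x-u_{xxx}. \tag{15}$$

**Lemma 5.** *Let $B(x,t)$ be smooth, with $B_t$ nonnegative and bounded, and let $H:=h+B$. Suppose that, on a time interval and for $x\geq Y(t)$,*
$$H\ge ae^{-x}\ \text{ for some }a>0,\qquad|B_x|\le2,\qquad|B_x|+|B_{xx}|\le4H .$$
*Define*
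$$E:=\int H^{-5/2}u^2,\qquad Q:=\int H^{-7/2}u^4,\qquad P:=\int H^{-7/2}B_tu^2 .$$
*There are absolute constants $e_*,C_*>0$ such that*
$$E\le e_*\quad\Longrightarrow\quad\dot E\le-\tfrac14Q-\tfrac52P+C_*E .$$

*Proof.* Put $W:=H^{-5/2}$, $r:=u/H$, $s:=\sqrt{1+r^2}$, and
$$D:=\int Wu_{xx}^2,\qquad I:=\int Ws^2u_x^2,\qquad Z:=\int Ws^4u^2\ge E .$$
All boundary terms below vanish, by (3) and the decay of $u$. We have
$$\dot E=\int W_tu^2+\frac23\int W_xu^3-2\int Wuu_{xx}-2\int(Wu)_{xx}u_{xx}.$$
By (15), the first two terms add up to
$$\Big(\frac54-\frac53\Big)Q-\frac52P-\frac53\int\frac WHB_xu^3+\frac52\int Wru\,(u_x+u_{xxx}).$$
Since $B_x^2\le8H$, the cubic term is at most $Q/12+CE$.

We have $|H_x|\le CHs$ and $|H_{xx}|\le|u_x|+4H$. Therefore
$$|(Wu)_{xx}-Wu_{xx}|+|(Wru)_x|\le CW\big(s|u_x|+s^2|u|\big).$$
Integrate the term containing $u_{xxx}$ by parts once. Young's inequality then gives
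$$\dot E\le-\tfrac13Q-\tfrac52P-\tfrac32D+C(I+Z).$$

Next, write $I=\int Wu_x^2+\frac13\int WH^{-2}(u^3)_xu_x$ and integrate by parts. This gives $I\le C(\sqrt{ZI}+\sqrt{ZD})$, so $I\le C(Z+\sqrt{ZD})$. Hence
$$\dot E\le-\tfrac13Q-\tfrac52P-D+CZ. \tag{16}$$

To bound $Z$, let $f:=H^{-5/4}u\in H^2_0$. Then $\|f\|^2=E$ and $\|f_{xx}\|^2\le C(D+I+Z)\le C(D+Z)$. Since $|f|_\infty^8\le\|f\|^6\|f_{xx}\|^2$, we get $\int f^{10}\le CE^4(D+Z)$. The exponent $5/2$ gives the pointwise identity
$$Wr^4u^2=\big(H^{-7/2}u^4\big)^{2/3}\big(f^{10}\big)^{1/3}.$$
By Hölder's and Young's inequalities,
$$Z\le2E+CE^{4/3}(Q+D+Z).$$
For small $E$, the last term is absorbed here and in (16). ∎

### Proof of Lemma 2

Take $\lambda=1$. With $\bar c$ and $A$ to be chosen, set
$$z:=x-\bar ct-A,\qquad\beta(z):=\log(1+e^{-z}),\qquad b:=-\beta' .$$
Then $0<\beta''\le b\le\min\{1,\beta\}$. For $z\le0$, we have $\beta\ge|z|$ and $b\ge1/2$. For $z\ge0$, we have $\beta\le e^{-z}\le2b$.

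We apply Lemma 5 to
$$H_y:=h+\beta+M+\sqrt{1+(x-y)^2}\quad(y\in\mathbb R),\qquad H^\circ:=h+2\beta,$$
and denote the corresponding functionals by $E_y,Q_y$ and $E^\circ,Q^\circ,P^\circ$. Fix $M\ge1$ such that $\epsilon:=32C_*M^{-1/2}<e_*$. Fix $0<\eta\le\min\{e_*,1/10\}$ such that
$$\eta\int_z^\infty(3\beta)^{5/2}\le\tfrac14\beta(z)^2\qquad\text{for all }z\ge-5. \tag{17}$$
For $A$ large, depending only on $R$, we have $|h|\le\beta/2$, $\sup_yE_y\le\epsilon/2$ and $E^\circ\le\eta/2$ at $t=0$.

Assume that $h+\beta\ge0$ for $x\ge Y(t)$ and $t\in[0,T]$. Then $H_y\ge M+|x-y|$ and $H^\circ\ge\beta$, so Lemma 5 applies to both. We improve this assumption in three steps.

*Step 1: Local energy.* By the Cauchy–Schwarz inequality, $E_y^2\le Q_y\int H_y^{-3/2}\le4M^{-1/2}Q_y$. Hence, while $E_y\le e_*$,
$$\dot E_y\le E_y\big(C_*-M^{1/2}E_y/16\big).$$
It follows that $E_y\le\epsilon$ on $[0,T]$, for every $y$.

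*Step 2: The leading edge.* Suppose $E^\circ\le\eta$. If $|h|\le\beta$ on $[z,\infty)$ with $z\ge-5$, then the Cauchy–Schwarz inequality and (17) give $|h|\le\beta/2$ there. Since $h=o(\beta)$ at $+\infty$, continuity in $z$ yields
$$|h|\le\beta/2\qquad\text{for }z\ge-5. \tag{18}$$

Fix $n\ge5$ with $20C_*n^{-1/2}\le\eta/2$, and require $\bar c\ge2C_*n/5$. Split $E^\circ=E'+E''$ into the integrals over $\{H^\circ\le nb\}$ and its complement. Since $B_t=2\bar cb$, we have $\frac52P^\circ\ge2C_*E'$.

By (18), the complement lies in $\{z<0\}$. There $H^\circ\ge\max\{n/2,|z|\}$, so the integral of $(H^\circ)^{-3/2}$ over it is at most $5n^{-1/2}$. Thus
$$2C_*E''\le2C_*\big(5n^{-1/2}Q^\circ\big)^{1/2}\le\tfrac14Q^\circ+20C_*^2n^{-1/2}.$$
Lemma 5 gives $\dot E^\circ\le-C_*(E^\circ-\eta/2)$. Therefore $E^\circ\le\eta/2$ and (18) hold on $[0,T]$.

*Step 3: Behind the edge.* By Step 1, $(H_y^{-1/4})_x$ is bounded in $L^2(y,y+1)$ by an absolute constant. So there is an absolute $l\in(0,1]$ with the following property. If $h+\beta\le2$ somewhere in $[y,y+l]$, then the oscillation of $h+\beta$ on this interval is at most one, and
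$$\int_y^{y+l}u^2\le(M+5)^{5/2}\epsilon .$$

Fix $t\le T$ and $y\ge Y(t)$ with $y-\bar ct-A\le-5$. Let $\varrho$ be the translate to $(y,y+l)$ of a fixed smooth probability density compactly supported in $(0,l)$. For $\tau\le t$, set $m(\tau):=\int\varrho\,(h+\beta)\,dx$. The window lies ahead of the junction at these times, because $Y$ is nondecreasing.

Let $\tau_0\ge0$ be the first time at which $y-\bar c\tau-A\le-5$. By (18), or by the initial bound if $\tau_0=0$, we have $m(\tau_0)\ge2$. Whenever $\tau\ge\tau_0$ and $m(\tau)\le2$, equation (15) gives
$$\dot m=\bar c\int\varrho b-\frac12\int\varrho u^2+\int(\varrho'+\varrho''')u\ge\frac{\bar c}2-C,$$
with $C$ absolute. Fix $\bar c>2C$, also meeting the requirement of Step 2. Then $m(t)\ge2$, and the oscillation bound gives $(h+\beta)(y,t)\ge1$.

We have proved $h+\beta\ge\min\{1,\beta/2\}$ on $[0,T]$. The map $t\mapsto e^xh$ is continuous in $L^\infty(0,\infty)$, and $\beta$ increases with $t$. Hence $h+\beta\ge0$ persists beyond $T$, and so for all time.

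Finally, $H^\circ\le\frac52e^{-z}$ for $z\ge0$. Thus $\int_{z>0}e^{2z}u^2\le10E^\circ\le1$, which implies the lemma. ∎

### Proof of Lemma 3

We combine Hörmander's staircase construction of fundamental solutions [18] with a Gaussian average in the time frequency, in the spirit of [19]. By compactness, it suffices to obtain constants valid near each fixed $(\mu,v)$.

For $\kappa\in[k,2k]$, conjugating the operator by $e^{\kappa z}$ gives the symbol
$$P_\kappa(\xi,\tau):=i\tau+\nu^4+\mu\nu^2-v\nu,\qquad\nu=i\xi-\kappa .$$
Its real part is a quartic polynomial in $\xi$, so $P_\kappa$ has at most four real zeros. Let $\mathcal Z_\kappa$ be the set of their $\tau$-coordinates. Each $\tau$ belongs to at most four of these sets. Hence there are $\kappa_1,\kappa_2\in[k,2k]$ with $\mathcal Z_{\kappa_1}\cap\mathcal Z_{\kappa_2}=\emptyset$.

Choose $\chi_1\in C_c^\infty(\mathbb R)$ and $\chi_2:=1-\chi_1$ so that $\chi_n$ vanishes near $\mathcal Z_{\kappa_n}$ for $n=1,2$. Choose $\psi_n\in C_c^\infty(\mathbb R^2)$ equal to one near the zeros of $P_{\kappa_n}$, with $\psi_n\chi_n(\tau)=0$.

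Let $\varpi:=(1+\xi^8+\tau^2)^{1/8}$. There is $r\in(0,1]$ such that, for complex $|\theta|\le3r$, for nearby parameters, and for $j\le3$,
$$\Big|\partial_\xi^a\partial_\tau^b\,\frac{(1-\psi_n)\nu^j}{P_{\kappa_n}-i\theta}\Big|\le C_{ab}\,\varpi^{-1-a-4b}.$$
By scaling, the dyadic piece $\varpi\sim2^m$ has an inverse Fourier transform of $L^1$ norm $O(2^{-m})$. Also, $\chi_n(\tau)$ is the Fourier transform of a finite measure. Thus $\chi_n\nu^j/(P_{\kappa_n}-i\theta)$ has a kernel $K^{nj}_\theta\in L^1(\mathbb R^2)$, uniformly bounded in $L^1$ and holomorphic in $\theta$. Its power series in $\theta$ provides $K^*$, of bounded $L^1$ norm, such that $|K_\theta^{nj}|\le K^*$ a.e. for all $|\theta|\le2r$.

For real $\theta\in[-r,r]$, the equation gives
$$\chi_n(D_s)\big(e^{\kappa_nz+i\theta s}q\big)=\sum_jK_\theta^{nj}*\big(e^{\kappa_nz+i\theta s}F_j\big).$$
Both sides are continuous. Evaluating at the origin and summing over $n$, we get
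$$q(0,0)=\sum_{n,j}\iint e^{i\theta s}K^{nj}_\theta(-z,-s)\,e^{\kappa_nz}F_j(z,s)\,dz\,ds .$$

Multiply by $e^{-L\theta^2}$ and integrate over $[-r,r]$. For each $(z,s)$, shift the $\theta$-contour to
$$\operatorname{Im}\theta=y:=\operatorname{sign}(s)\min\{|s|/(2L),\,r/2\}.$$
On the horizontal part, $|e^{-L\theta^2+i\theta s}|\le e^{-L(\operatorname{Re}\theta)^2-Ly^2}$. On the vertical parts, this factor is at most $e^{-Lr^2}$. The $\theta$-integral is therefore at most $CL^{-1/2}e^{-Ly^2}K^*(-z,-s)$.

Since $\int_{-r}^re^{-L\theta^2}d\theta\ge C^{-1}L^{-1/2}$, the lemma follows with $\delta=r^2/4$. ∎

### Proof of Lemma 4

Let $M_k:=\sup e^{k(x-X(t))}|q|<\infty$. It suffices to bound $M_k$ as $k\to\infty$. Suppose $M_k>2|q|_\infty$. Choose $(x_0,t_0)$ such that $me^{kd}\ge M_k/2$, where $m:=|q(x_0,t_0)|$ and $d:=x_0-X(t_0)$. Then $d>0$.

Put $s:=t-t_0$, $z:=x-x_0-\dot X(t_0)s$ and $\Gamma:=\ddot X/2\ge0$. Then $x-X(t)=d+z-\Gamma s^2$, so $|q|\le2me^{-kz+k\Gamma s^2}$. Consequently,
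$$e^{-2k\Gamma s^2}\omega_k(z)|F_j|\le K\big(4|q|_\infty m+e^{-kd}\big).$$

In the variables $(kz,k^4s)$, the lower-order coefficients are $k^{-2}$ and $k^{-3}\dot X(t_0)$, and the sources are $k^{j-4}F_j$. For large $k$, Lemma 3 applies with both of its parameters equal to one and with $L=k^6$. Its damping factor is $e^{-\delta\min\{k^2s^2,k^6\}}$. This is at most $e^{-2k\Gamma s^2}$ on the support of the sources, by $\Gamma=0$ in case (a) and by compact support in case (b). Hence
$$m\le CKk^{-1}\big(4|q|_\infty m+e^{-kd}\big).$$
For large $k$, this gives $M_k\le2me^{kd}\le1$. Thus $M_k\le\max\{1,2|q|_\infty\}$ for all large $k$. ∎

## References

[1] W.-J. Liu and M. Krstić. Stability enhancement by boundary control in the Kuramoto–Sivashinsky equation. *Nonlinear Anal.*, 43:485–507, 2001.

[2] J.-M. Coron and Q. Lü. Fredholm transform and local rapid stabilization for a Kuramoto–Sivashinsky equation. *J. Differential Equations*, 259:3683–3729, 2015.

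[3] L. Bhan, M. Krstić, and Y. Shi. Rapid Fredholm stabilization of the Kuramoto–Sivashinsky equation with unrestricted, spatially-varying anti-diffusion. arXiv:2610.08764, 2026.

[4] M. Maghenem, C. Prieur, and E. Witrant. Boundary control of the Kuramoto–Sivashinsky equation under intermittent data availability. *Proc. American Control Conference*, 2227–2232, 2022.

[5] M. C. Belhadjoudja, M. Maghenem, E. Witrant, and C. Prieur. Adaptive boundary control of the Kuramoto–Sivashinsky equation under intermittent sensing. arXiv:2403.18055, 2024.

[6] M. A. Demetriou. Guidance of mobile actuator-plus-sensor networks for improved control and estimation of distributed parameter systems. *IEEE Trans. Automat. Control*, 55:1570–1584, 2010.

[7] B. Azmi, K. Kunisch, and S. S. Rodrigues. Stabilization of nonautonomous parabolic equations by a single moving actuator. arXiv:2011.13546, 2020.

[8] G. Dee and J. S. Langer. Propagating pattern selection. *Phys. Rev. Lett.*, 50:383–386, 1983.

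[9] W. van Saarloos. Front propagation into unstable states. *Phys. Rep.*, 386:29–222, 2003.

[10] H. Berestycki, O. Diekmann, C. J. Nagelkerke, and P. A. Zegeling. Can a species keep pace with a shifting climate? *Bull. Math. Biol.*, 71:399–429, 2009.

[11] P. Collet and J.-P. Eckmann. A rigorous upper bound on the propagation speed for the Swift–Hohenberg and related equations. *J. Stat. Phys.*, 108:1107–1124, 2002.

[12] M. Avery, M. Holzer, and A. Scheel. Selection mechanisms in front invasion. arXiv:2512.07764, 2025.

[13] Z. Li, Q. Ke, Z. Qiu, and X.-Y. Zhang. Polylogarithmic velocity bounds and multiscale stability estimates for the Kuramoto–Sivashinsky equation on the real line. arXiv:2612.32945, 2026.

[14] S. Micu and E. Zuazua. On the lack of null-controllability of the heat equation on the half-line. *Trans. Amer. Math. Soc.*, 353:1635–1659, 2001.

[15] D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

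[16] L. Giacomelli and F. Otto. New bounds for the Kuramoto–Sivashinsky equation. *Comm. Pure Appl. Math.*, 58:297–318, 2005.

[17] R. S. Laugesen. New dissipated energies for the thin fluid film equation. *Commun. Pure Appl. Anal.*, 4:613–634, 2005.

[18] L. Hörmander. *Linear Partial Differential Operators*. Springer, 1963.

[19] D. Tataru. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations*, 20:855–884, 1995.
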